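# Sharp Bounds and Exact Solutions for Low Rank Gaussian Variational Inference with a Learned Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussians with low-rank plus diagonal covariance are a standard way to go beyond mean-field variational inference (VI). For a Gaussian posterior, Tomczak, Swaroop and Turner found the optimal such approximation when the diagonal is a multiple of the identity. We treat the full family, in which every diagonal entry is learned. For every Gaussian posterior and every rank $K$, the improvement over mean-field lies between $\max(g_K,h_K)$ and $g_K+h_K$. Here $h_K$ is the gain from fitting $K$ eigendirections, $g_K$ is the gain from fitting $K$ coordinates, and the constants are optimal. Above an explicit threshold, which is also optimal, we find all global optima: they fit $K$ coordinates exactly and have $K$ vanishing diagonal entries. This covers every Bayesian linear regression with an isotropic prior, $N$ observations and at least $K+3N-1$ standardized features. We also determine the exact worst-case error of rank $K$ given the mean-field error.

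## 1 Introduction

Mean-field VI ignores posterior correlations, and a full covariance matrix is too expensive for large models. A common compromise is the covariance $\mathbf{\Psi}+\mathbf{V}\mathbf{V}^\top$, where $\mathbf{\Psi}$ is diagonal and $\mathbf{V}$ has $K$ columns [11, 15, 18]. To choose $K$, one needs to know how much the low-rank term can improve the approximation.

Tomczak, Swaroop and Turner [18, Lemma 3] answer this for a Gaussian posterior under the restriction $\mathbf{\Psi}=\sigma^2\mathbf{I}$. The optimum then keeps the $K$ leading eigendirections of the posterior. This restriction excludes even the usual mean-field family. Without it the problem is no longer rotation invariant, and the spectrum does not determine the answer. A simple general formula is unlikely, since exact diagonal plus low-rank decomposition is NP-hard [19].

In this paper we remove the restriction. A learned diagonal gives the low-rank term a second use: a diagonal entry can drop to zero, so that one factor represents one coordinate exactly. We prove that eigendirections and coordinates together bound everything the family can gain (Theorem 1). We then give a sharp condition under which coordinates alone are optimal (Theorem 2). Both results are non-asymptotic. As in [18, Lemma 3], the posterior is Gaussian throughout.

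## 2 Variational inference for Gaussian posteriors

Let $p=\mathcal{N}(\boldsymbol{\mu}_p,\mathbf{\Lambda}^{-1})$ be a posterior on $\mathbb{R}^D$. For $0\le K<D$, let $\mathcal{Q}_K$ be the set of nondegenerate Gaussians with covariance $\mathbf{\Psi}+\mathbf{V}\mathbf{V}^\top$, where $\mathbf{\Psi}=\mathrm{diag}[\psi_i]\succeq0$ and $\mathbf{V}\in\mathbb{R}^{D\times K}$. Define the optimal error and the gain over mean-field by

$$E_K=2\inf_{q\in\mathcal{Q}_K}\mathbb{D}_{KL}(q\|p),\qquad G_K=E_0-E_K .$$

Thus $G_K/2$ is the increase in the optimal evidence lower bound (ELBO). By continuity, requiring $\mathbf{\Psi}\succ0$ does not change the infimum.

**Normalization.** The optimal mean is $\boldsymbol{\mu}_p$, which we take to be zero. The family is invariant under rescaling of coordinates, so we replace $\mathbf{\Lambda}$ by the unit-diagonal matrix

$$\mathbf{C}=\mathrm{diag}[\Lambda_{ii}]^{-1/2}\,\mathbf{\Lambda}\,\mathrm{diag}[\Lambda_{ii}]^{-1/2}.$$

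Denote its eigenvalues by $c_1\le\dots\le c_D$ and its orthonormal eigenvectors by $\mathbf{u}_j$. Put

$$\phi(x)=x-1-\log x,\qquad \phi_-(x)=\phi(\min(x,1)),\qquad \phi_+(x)=\phi(\max(x,1)).$$

The error of a covariance $\mathbf{\Sigma}$, meaning twice its divergence from $p$, is

$$\mathcal{E}_{\mathbf{C}}(\mathbf{\Sigma})=\mathrm{tr}(\mathbf{C}\mathbf{\Sigma})-\log\det(\mathbf{C}\mathbf{\Sigma})-D .$$

This is the sum of $\phi$ over the eigenvalues of $\mathbf{C}\mathbf{\Sigma}$. Since $\mathcal{E}_{\mathbf{C}}(\mathbf{\Psi})=\sum_i\phi(\psi_i)-\log\det\mathbf{C}$, the mean-field optimum is $\mathbf{\Psi}=\mathbf{I}$, and $E_0=-\log\det\mathbf{C}=\sum_j\phi(c_j)$.

**Isotropic diagonal.** Applied to $\mathbf{C}$, Lemma 3 of [18] gives the least error under $\mathbf{\Psi}=\sigma^2\mathbf{I}$:

$$E_K^{\mathrm{iso}}=(D-K)\log\Big(\frac1{D-K}\sum_{j>K}c_j\Big)-\sum_{j>K}\log c_j .$$

This is an upper bound on $E_K$. It does not say how much better a learned diagonal can do.

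## 3 Methods

We (i) describe two explicit members of $\mathcal{Q}_K$, (ii) show that their gains control $G_K$, and (iii) show when one of them is the exact optimum. All proofs are in Appendix A.

**Two candidate posteriors.** The *spectral posterior* has covariance $\mathbf{I}+\sum_{j\le K}\max(c_j^{-1}-1,0)\,\mathbf{u}_j\mathbf{u}_j^\top$. Its gain over mean-field is

$$h_K=\sum_{j\le K}\phi_-(c_j).$$

For the second candidate, choose a set $T$ of $K$ coordinates, called *pivots*, with complement $S$. The *pivot posterior* is

$$q_T(\boldsymbol{\theta})=p(\boldsymbol{\theta}_T)\,\mathcal{N}\big(\boldsymbol{\theta}_S\,\big|\,\mathbb{E}_p[\boldsymbol{\theta}_S|\boldsymbol{\theta}_T],\,\mathbf{I}\big).$$

It lies in $\mathcal{Q}_K$, with $\psi_i=0$ on $T$ and $\psi_i=1$ on $S$, and appears in [6, Theorem 5]. Its error is $F(S):=-\log\det\mathbf{C}_S$, where $\mathbf{C}_S$ is the principal submatrix and $F(\emptyset)=0$. The best error and gain with $j$ pivots are

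$$P_j=\min_{|S|=D-j}F(S),\qquad g_j=P_0-P_j=\max_{|T|=j}\log\det(\mathbf{C}^{-1})_T .$$

The last equality is Jacobi's identity for complementary minors.

**The gain of rank $K$.** The family contains many covariances that resemble neither candidate. None of them gains more than the two candidates combined.

**Theorem 1.** *For every Gaussian posterior and every $1\le K<D$,*

$$\max(g_K,h_K)\ \le\ G_K\ \le\ g_K+h_K. \qquad (1)$$

The better candidate therefore always attains at least half of the optimal gain. Since the spectral posterior has an isotropic diagonal, (1) also gives

$$E_K^{\mathrm{iso}}-g_K\ \le\ E_K\ \le\ E_K^{\mathrm{iso}}.$$

After normalization, the formula of [18] thus remains valid for a learned diagonal up to the pivot gain.

**Exact solution.** For $0<a<1$, let $t$ be the unique root in $(0,1)$ of $te^{1-t}=1-a+at$, and define

$$\tau(a)=\phi(t)=-\log(1-a+at). \qquad (2)$$

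One has $\tau(a)=2a^2+O(a^3)$ as $a\to0$, and $\tau(a)=\log\frac{1-1/e}{1-a}+o(1)$ as $a\to1$. The next theorem says that a factor is worth at most $\tau(a)$ unless it is spent on a pivot.

**Theorem 2.** *Let $1\le K<D$ and $\mathbf{C}\succeq(1-a)\mathbf{I}$ with $0<a<1$. Then*

$$E_K\ \ge\ \min_{0\le j\le K}\big\{P_j-(K-j)\tau(a)\big\}. \qquad (3)$$

*Suppose moreover that*

$$P_j-P_K\ \ge\ (K-j)\,\tau(a)\quad\text{for all }0\le j<K. \qquad (4)$$

*Then $E_K=P_K$. The maximizers of the ELBO over $\mathcal{Q}_K$ are exactly the pivot posteriors $q_T$ for which $T$ maximizes $\det(\mathbf{C}^{-1})_T$ among sets of size $K$.*

Under (4), the continuous nonconvex problem reduces exactly to a choice of $K$ coordinates. Section 5 shows that (4) holds for wide linear models and that neither theorem admits better constants.

**Idea of the proofs.** We add the same diagonal matrix to $\mathbf{C}$ and to $\mathbf{\Psi}^{-1}$, as if each coordinate had been observed with noise. This can only reduce the error, and a noiseless observation would create a pivot. We tune the noise so that the $K$ smallest eigenvalues of the new problem are under control. The remaining log determinant expands over subsets of coordinates, which lets us round the noisy observations to actual pivots.

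**Practical algorithm.** The function $T\mapsto\log\det(\mathbf{C}^{-1})_T$ is nondecreasing, submodular and zero at $\emptyset$. Greedy selection of $K$ pivots therefore gains at least $(1-1/e)g_K$ [13]. By Theorem 1, the better of the greedy and spectral posteriors gains at least $\frac{e-1}{2e-1}G_K\ge0.38\,G_K$. Given $\mathbf{C}$, this takes one eigendecomposition and $K$ steps of pivoted Cholesky factorization.

## 4 Related work

Low-rank plus diagonal Gaussian VI is developed in [11, 15, 18], and a score-based version in [12]. The isotropic solution of [18] is the reverse-KL counterpart of probabilistic PCA [17]. Bhatia et al. [2] bound the error of low-rank updates of the precision, keeping the diagonal fixed. The case $K=0$ is studied in [10].

The closest recent work is that of Harvey, Pleiss and Hughes [6]. They parametrize the family with $K$ zero diagonal entries and derive $q_T$ for a given $T$. That parametrization is a restriction in general, as Section 5 illustrates. Theorem 1 bounds its cost by $h_K$ when $T$ is chosen optimally, and Theorem 2 gives a condition under which it costs nothing.

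In factor analysis, zero diagonal entries are known as Heywood cases. Conditioning on them, and eliminating the loadings through an eigenvalue problem, are classical [7]. Sood and Hastie [16] study factor models whose factors are observed variables. Bertsimas et al. [1] give eigenvalue lower bounds for a different factor analysis objective. Maximizing a principal minor is maximum entropy sampling [8]. We know of no earlier form of (1) or (3).

Our proofs borrow three ideas. Noisy observations are used to analyze mean-field approximations by Eldan [5]. Rounding with determinant-weighted random subsets is used in experimental design [14]. The coupling of subsets of different sizes comes from Borcea, Brändén and Liggett [3].

## 5 Examples

We show that (i) the exact solution applies to wide linear models, (ii) it yields the worst-case error of each rank, and (iii) the constants in both theorems are optimal.

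**Wide linear models.** Bayesian linear regression with prior $\mathcal{N}(\mathbf{0},\gamma\mathbf{I})$, noise variance $\sigma_n^2$ and design $\mathbf{X}\in\mathbb{R}^{N\times D}$ has precision $\mathbf{\Lambda}=\gamma^{-1}\mathbf{I}+\sigma_n^{-2}\mathbf{X}^\top\mathbf{X}$.

**Corollary 1.** *Suppose that the columns of $\mathbf{X}$ have the same nonzero norm and that $1\le K\le D-3N+1$. Then (4) holds with $a=1-c_1$. Hence $E_K=P_K$, and every optimal variational posterior is a pivot posterior.*

No randomness or incoherence of the design is assumed, and the signal-to-noise ratio is arbitrary. In these models the isotropic solution is never optimal in $\mathcal{Q}_K$.

**Selecting the rank.** It is observed in [18] that the error can stay large until $K$ is close to $D$. For a learned diagonal we can determine the worst case exactly. Let

$$f_s(\rho)=-(s-1)\log(1-\rho)-\log\big(1+(s-1)\rho\big).$$

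For $s\ge2$ this is an increasing bijection from $[0,1)$ to $[0,\infty)$, and $f_1=0$.

**Corollary 2.** *Among Gaussian posteriors on $\mathbb{R}^D$ with $E_0=f_D(\rho)$, the largest value of $E_K$ is $f_{D-K}(\rho)$. It is attained for all $K$ simultaneously by $\mathbf{C}=(1-\rho)\mathbf{I}+\rho\mathbf{1}\mathbf{1}^\top$.*

**Optimality of the constants.** Corollary 1 gives posteriors with $G_K=g_K$. At the other extreme, fix $0<b<1$ and consider the $n\times n$ precision

$$\mathbf{H}_b=\Big(1+\frac b{n-1}\Big)\mathbf{I}-\frac b{n-1}\mathbf{1}\mathbf{1}^\top. \qquad (5)$$

Its only eigenvalue below one is $1-b$, and the diagonal entries of its inverse tend to one as $n\to\infty$. For fixed $K\ge1$ we get $g_K\to0$ and $G_K\to h_K=\phi(1-b)$. Here pivots gain almost nothing, although $E_1=0$. The upper bound in (1) is tight at every ratio between these extremes.

**Proposition 1.** *For every $K\ge2$ and $\omega>0$ there is a sequence of Gaussian posteriors with $h_K/g_K\to\omega$ and $G_K/(g_K+h_K)\to1$.*

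**Proposition 2.** *For every $0<a<1$ and $0<\tau'<\tau(a)$ there are a posterior with $c_1=1-a$ and a rank $K$ such that $P_j-P_K\ge(K-j)\tau'$ for all $j<K$, but $E_K<P_K$.*

Thus $\tau(a)$ cannot be lowered, for any $a$, in either (3) or (4).

## 6 Conclusions

We extended the analysis of low-rank Gaussian VI from an isotropic to a learned diagonal. The gain of rank $K$ is determined, within an optimal factor of two, by the better of $K$ eigendirections and $K$ coordinates. Above a sharp threshold, coordinates give the exact solution. The results concern the ELBO for Gaussian posteriors. They do not address predictive performance or non-Gaussian posteriors, and finding the best pivots exactly remains a combinatorial problem.

## References

[1] D. Bertsimas, M. S. Copenhaver, R. Mazumder. Certifiably optimal low rank factor analysis. arXiv:1604.06837.

[2] K. Bhatia, N. L. Kuang, Y.-A. Ma, Y. Wang. Statistical and computational trade-offs in variational inference: a case study in inferential model selection. arXiv:2207.11208.

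[3] J. Borcea, P. Brändén, T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22:521–567, 2009.

[4] V. Cîrtoaje. The equal variable method. *J. Inequal. Pure Appl. Math.* 8, 2007.

[5] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

[6] E. Harvey, G. Pleiss, M. C. Hughes. Occam's razor is only as sharp as your ELBO. arXiv:2604.25984.

[7] K. G. Jöreskog. Some contributions to maximum likelihood factor analysis. *Psychometrika* 32, 1967.

[8] C.-W. Ko, J. Lee, M. Queyranne. An exact algorithm for maximum entropy sampling. *Oper. Res.* 43, 1995.

[9] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[10] C. C. Margossian, L. K. Saul. The shrinkage-delinkage trade-off: an analysis of factorized Gaussian approximations for variational inference. arXiv:2302.09163.

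[11] A. C. Miller, N. Foti, R. P. Adams. Variational boosting: iteratively refining posterior approximations. arXiv:1611.06585.

[12] C. Modi, D. Cai, L. K. Saul. Batch, match, and patch: low-rank approximations for score-based variational inference. arXiv:2410.22292.

[13] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14, 1978.

[14] A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*, 2019.

[15] V. M.-H. Ong, D. J. Nott, M. S. Smith. Gaussian variational approximation with a factor covariance structure. *J. Comput. Graph. Statist.* 27, 2018.

[16] A. Sood, T. Hastie. A statistical view of column subset selection. arXiv:2307.12892.

[17] M. E. Tipping, C. M. Bishop. Probabilistic principal component analysis. *J. R. Stat. Soc. B* 61, 1999.

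[18] M. B. Tomczak, S. Swaroop, R. E. Turner. Efficient low rank Gaussian variational inference for neural networks. *NeurIPS*, 2020.

[19] L. Tunçel, S. A. Vavasis, J. Xu. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.

# A Appendix

## A.1 Helper lemmas

Eigenvalues are always listed in increasing order. For $i\in S$,

$$F(S)-F(S\setminus\{i\})=\log(\mathbf{C}_S^{-1})_{ii}. \qquad (6)$$

The right side is minus the log variance of coordinate $i$ given the rest of $S$ under $\mathcal{N}(\mathbf{0},\mathbf{C})$. It is nonnegative and grows with $S$. Hence $F$ is nondecreasing and supermodular, and $P_j$ is nonincreasing. Let $P(\cdot)$ be the piecewise linear interpolation of $P_0,\dots,P_D$.

For $\boldsymbol{\pi}\in[0,1]^D$ and $\mathbf{\Pi}=\mathrm{diag}[\pi_i]$, the matrix

$$\mathbf{C}^{\pi}=\mathbf{\Pi}^{1/2}\mathbf{C}\mathbf{\Pi}^{1/2}+\mathbf{I}-\mathbf{\Pi}$$

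is positive definite with unit diagonal. Expanding its determinant in principal minors shows that

$$\nu_\pi(S)=\frac{\det\mathbf{C}_S}{\det\mathbf{C}^\pi}\prod_{i\in S}\pi_i\prod_{i\notin S}(1-\pi_i)$$

is a probability distribution on subsets of $\{1,\dots,D\}$. Let $\kappa(\boldsymbol{\pi})=\mathbb{E}_{\nu_\pi}[D-|S|]$ be the expected number of pivots. It is continuous on $[0,1]^D$.

**Lemma 1 (rounding).** *For $\boldsymbol{\pi}\in(0,1]^D$ we have $\mathbb{E}_{\nu_\pi}F(S)\ge P(\kappa(\boldsymbol{\pi}))$.*

*Proof.* A distribution $\nu$ is *strongly Rayleigh* if $\sum_S\nu(S)\prod_{i\in S}z_i\neq0$ whenever all $z_i$ have positive imaginary part. We use [3, Theorem 4.19]: if $\nu$ is strongly Rayleigh and the sizes $k$ and $k+1$ both have positive probability, then $\nu$ conditioned on $|S|=k$ is stochastically dominated, with respect to inclusion, by $\nu$ conditioned on $|S|=k+1$.

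The generating polynomial of $\nu_\pi$ is proportional to $\det(\mathbf{I}-\mathbf{\Pi}+\mathbf{Z}\mathbf{\Pi}\mathbf{C})$, where $\mathbf{Z}=\mathrm{diag}[z_i]$. Suppose it vanishes with all $\mathrm{Im}\,z_i>0$. Then $(\mathbf{Z}^{-1}\mathbf{B}+\mathbf{C})\mathbf{x}=\mathbf{0}$ for some $\mathbf{x}\ne\mathbf{0}$, where $\mathbf{B}=\mathbf{\Pi}^{-1}-\mathbf{I}\succeq0$. Multiplying by $\mathbf{x}^*$ and taking imaginary parts gives $\mathbf{B}\mathbf{x}=\mathbf{0}$. Hence $\mathbf{C}\mathbf{x}=\mathbf{0}$, a contradiction. So $\nu_\pi$ is strongly Rayleigh.

The support of $\nu_\pi$ consists of all supersets of $\{i:\pi_i=1\}$, so the possible sizes form an interval. By the quoted theorem and Strassen's coupling theorem, there is a random chain $\cdots\subset S_k\subset S_{k+1}\subset\cdots$ in which $S_k$ has the law of $S$ given $|S|=k$. Write $\omega_k=\nu_\pi(|S|=k)$ and $\bar s=D-\kappa(\boldsymbol{\pi})$. It suffices to prove $\sum_k\omega_kF(S_k)\ge P(D-\bar s)$ for each fixed chain.

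The point $(\bar s,\sum_k\omega_kF(S_k))$ lies in the convex hull of the points $(k,F(S_k))$. It therefore lies on or above a chord joining two of them, with sizes $k\le\bar s\le l$. If $k=l$ we are done.

Otherwise, add the elements of $S_l\setminus S_k$ to $S_k$ in uniformly random order, and let $u(i)$ be the expected value of $F$ at size $i$. Supermodularity and exchangeability of the order make the increments of $u$ nondecreasing. So $u$ lies on or below the chord. Also $u(i)\ge P_{D-i}$. Interpolating between $\lfloor\bar s\rfloor$ and $\lceil\bar s\rceil$ finishes the proof. $\square$

**Lemma 2 (shrinkage).** *Let $\mathbf{\Sigma}=\mathbf{\Psi}+\mathbf{V}\mathbf{V}^\top$ with $\mathbf{\Psi}\succ0$ and $\mathbf{V}\in\mathbb{R}^{D\times K}$. For $\boldsymbol{\pi}\in(0,1]^D$ and $\beta>0$ define*

$$r_i=\Big(\frac{\pi_i}{\psi_i}+1-\pi_i\Big)^{-1},\qquad \varepsilon_i=\phi(r_i)-\log\big(\pi_i+(1-\pi_i)e^\beta\big).$$

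*Let $\mathbf{R}=\mathrm{diag}[r_i]$, and let $m_j$ be the eigenvalues of $\mathbf{M}=\mathbf{R}^{1/2}\mathbf{C}^\pi\mathbf{R}^{1/2}$. Then, with $\kappa=\kappa(\boldsymbol{\pi})$,*

$$\mathcal{E}_{\mathbf{C}}(\mathbf{\Sigma})\ \ge\ P(\kappa)+\beta\kappa+\sum_{i}\varepsilon_i-\sum_{j\le K}\phi_-(m_j). \qquad (7)$$

*Proof.* Let $\ell_j$ and $\ell_j'$ be the eigenvalues of $\mathbf{C}^{1/2}\mathbf{\Psi}\mathbf{C}^{1/2}$ and $\mathbf{C}^{1/2}\mathbf{\Sigma}\mathbf{C}^{1/2}$. Weyl's inequalities give $\ell_j\le\ell_j'$ for all $j$, and $\ell_j'\le\ell_{j+K}$ for $j\le D-K$. We have $\phi=\phi_++\phi_-$, with $\phi_+$ nondecreasing and $\phi_-$ nonincreasing. Hence

$$\mathcal{E}_{\mathbf{C}}(\mathbf{\Sigma})\ge\sum_j\phi_+(\ell_j)+\sum_{j>K}\phi_-(\ell_j).$$

With $\mathbf{B}=\mathbf{\Pi}^{-1}-\mathbf{I}$, we have $\mathbf{C}+\mathbf{B}=\mathbf{\Pi}^{-1/2}\mathbf{C}^\pi\mathbf{\Pi}^{-1/2}$ and $\mathbf{\Psi}^{-1}+\mathbf{B}=\mathbf{\Pi}^{-1/2}\mathbf{R}^{-1}\mathbf{\Pi}^{-1/2}$. So $\ell_j$ and $m_j$ are, respectively, the Courant–Fischer values of

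$$\frac{\mathbf{x}^\top\mathbf{C}\mathbf{x}}{\mathbf{x}^\top\mathbf{\Psi}^{-1}\mathbf{x}}\qquad\text{and}\qquad\frac{\mathbf{x}^\top\mathbf{C}\mathbf{x}+\mathbf{x}^\top\mathbf{B}\mathbf{x}}{\mathbf{x}^\top\mathbf{\Psi}^{-1}\mathbf{x}+\mathbf{x}^\top\mathbf{B}\mathbf{x}}.$$

The second quotient lies between the first and $1$. Thus $\min(\ell_j,1)\le m_j\le\max(\ell_j,1)$, and $\phi_\pm(m_j)\le\phi_\pm(\ell_j)$. Since $\mathbf{C}^\pi$ has unit diagonal,

$$\mathcal{E}_{\mathbf{C}}(\mathbf{\Sigma})+\sum_{j\le K}\phi_-(m_j)\ \ge\ \sum_j\phi(m_j)=\sum_i\phi(r_i)-\log\det\mathbf{C}^\pi. \qquad (8)$$

Put $\zeta_i=\pi_i+(1-\pi_i)e^\beta$. Let $\xi$ be the law of a set that contains each $i$ independently with probability $\pi_i/\zeta_i$. On the common support of $\nu_\pi$ and $\xi$,

$$\log\frac{\nu_\pi(S)}{\xi(S)}=-F(S)-\beta(D-|S|)+\sum_i\log\zeta_i-\log\det\mathbf{C}^\pi .$$

The expectation under $\nu_\pi$ is a KL divergence and so is nonnegative. Therefore

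$$-\log\det\mathbf{C}^\pi\ge\mathbb{E}_{\nu_\pi}F(S)+\beta\kappa-\sum_i\log\zeta_i .$$

Substitute this into (8) and apply Lemma 1. $\square$

We will check the sign of $\varepsilon_i$ in terms of $w_i=r_i\pi_i$. Since $e^{\phi(r)}=e^{r-1}/r$,

$$\varepsilon_i\ge0\iff w_i+(r_i-w_i)e^\beta\le e^{r_i-1}, \qquad (9)$$

and the same equivalence holds with strict inequalities.

**Lemma 3 (the threshold).** *For $0<a<1$, the function $\chi(x)=xe^{1-x}-(1-a+ax)$ has a unique zero $t\in(0,1)$. It is negative on $(0,t)$ and positive on $(t,1)$. Moreover,*

$$\phi(1-a)<\tau(a)\le\log\frac{1+a}{(1-a)(1+2a)}. \qquad (10)$$

*Proof.* The function $\chi$ is strictly concave on $[0,1]$, with $\chi(0)<0$, $\chi(1)=0$ and $\chi'(1)=-a<0$. This gives the zero and the signs.

Since $\chi(1-a)=(1-a)(e^a-1-a)>0$, we have $t<1-a$, which is the left inequality. For $x_0=\frac{1-a}{1+a}$ we have $\chi(x_0)=x_0\big(e^{2a/(1+a)}-1-2a\big)\le0$, because $\log(1+y)\ge\frac{2y}{2+y}$ for $y\ge0$. So $t\ge x_0$ and $\tau(a)\le-\log(1-a+ax_0)$, which is the right inequality. $\square$

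## A.2 Omitted proofs for Section 3

*Proof of Theorem 1.* The two candidates give the lower bound. For the upper bound, fix $\mathbf{\Sigma}=\mathbf{\Psi}+\mathbf{V}\mathbf{V}^\top$ with $\mathbf{\Psi}\succ0$. We must show that $\mathcal{E}_{\mathbf{C}}(\mathbf{\Sigma})\ge P_K-h_K$. Let $\beta>0$.

*Choice of $\boldsymbol{\pi}$.* If $\psi_i\ge1$, set $\pi_i=1$. Then $r_i=\psi_i$ and $\varepsilon_i=\phi(\psi_i)\ge0$.

If $\psi_i<1$, drop the index $i$ and define, for $w\in(0,\psi)$,

$$y=\frac{1-w/\psi}{1-w}\in(0,1),\qquad r=w+(1-w)y,\qquad\pi=\frac wr .$$

These satisfy the relation between $r$ and $\pi$ in Lemma 2. With $\delta=1/\psi-1$, we have $1-y=w\delta/(1-w)$, so

$$(1-w)\phi(y)=\sum_{k\ge2}\frac{(w\delta)^k}{k(1-w)^{k-1}} .$$

This increases continuously from $0$ to $\infty$ as $w$ runs over $(0,\psi)$. Choose $w$ so that $(1-w)\phi(y)=\beta$. Then $\pi$ is continuous in $\beta$, tends to $0$ as $\beta\to0$, and tends to $1$ as $\beta\to\infty$.

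*Sign of $\varepsilon_i$ when $\psi_i<1$.* Put $v=1-w$. Then $r-w=vy$, $r-1=-v(1-y)$ and $e^\beta=y^{-v}e^{-v(1-y)}$. Condition (9) becomes

$$we^{v(1-y)}+vy^{w}\le1 .$$

For fixed $w$, the left side equals $1$ at $y=1$. Its derivative in $y$ is $wv\,(y^{-v}-e^{v(1-y)})\ge0$, because $-\log y\ge1-y$. Hence $\varepsilon_i\ge0$.

*The small eigenvalues.* Replace $\mathbf{R}$ by $\mathrm{diag}[\min(r_i,1)]$ in $\mathbf{M}$, and call the result $\tilde{\mathbf{M}}$. Its eigenvalues satisfy $\tilde m_j\le m_j$, since the $m_j$ are also the eigenvalues of $(\mathbf{C}^\pi)^{1/2}\mathbf{R}(\mathbf{C}^\pi)^{1/2}$. Let $\mathbf{W}$ be diagonal with $W_{ii}=w_i$ when $\psi_i<1$. When $\psi_i\ge1$, set $W_{ii}=y_i=1$. Then

$$\tilde{\mathbf{M}}=\mathbf{W}^{1/2}\mathbf{C}\mathbf{W}^{1/2}+(\mathbf{I}-\mathbf{W})\,\mathrm{diag}[y_i].$$

Let $\mathbf{x}_j$ be orthonormal eigenvectors of $\tilde{\mathbf{M}}$. The number $\tilde m_j$ is the quadratic form of $\mathbf{C}\oplus\mathrm{diag}[y_i]$ at the unit vector $(\mathbf{W}^{1/2}\mathbf{x}_j,(\mathbf{I}-\mathbf{W})^{1/2}\mathbf{x}_j)$. As $\phi_-$ is convex, Jensen's inequality gives

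$$\phi_-(\tilde m_j)\le\mathbf{x}_j^\top\mathbf{W}^{1/2}\phi_-(\mathbf{C})\mathbf{W}^{1/2}\mathbf{x}_j+\sum_i x_{j,i}^2(1-W_{ii})\phi(y_i).$$

The last sum is at most $\beta$. The matrix $\mathbf{Y}=\sum_{j\le K}\mathbf{W}^{1/2}\mathbf{x}_j\mathbf{x}_j^\top\mathbf{W}^{1/2}$ satisfies $0\preceq\mathbf{Y}\preceq\mathbf{I}$ and $\mathrm{tr}\,\mathbf{Y}\le K$. So $\mathrm{tr}(\phi_-(\mathbf{C})\mathbf{Y})$ is at most the sum of the $K$ largest eigenvalues of $\phi_-(\mathbf{C})\succeq0$, which is $h_K$. Thus $\sum_{j\le K}\phi_-(m_j)\le h_K+K\beta$, and (7) gives

$$\mathcal{E}_{\mathbf{C}}(\mathbf{\Sigma})\ge P(\kappa)+\beta(\kappa-K)-h_K\qquad\text{for every }\beta>0 .$$

*Choice of $\beta$.* The number $\kappa$ is continuous in $\beta$. It tends to $0$ as $\beta\to\infty$, and to $n_0=\#\{i:\psi_i<1\}$ as $\beta\to0$. If $n_0>K$, choose $\beta$ with $\kappa=K$ to obtain the bound $P_K-h_K$. If $n_0\le K$, let $\beta\to0$ to obtain $P_{n_0}-h_K\ge P_K-h_K$. $\square$

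*Proof of Theorem 2.* Write $\tau=\tau(a)$, and let $L_K(\mathbf{C})$ be the right side of (3).

*Positive diagonals.* We first prove the strict inequality

$$\mathcal{E}_{\mathbf{C}}(\mathbf{\Psi}+\mathbf{V}\mathbf{V}^\top)>L_K(\mathbf{C})\qquad\text{whenever }\mathbf{\Psi}\succ0,\ K\ge1. \qquad (11)$$

For $x\in(0,t]$, apply Lemma 2 with

$$\beta=\phi(x),\qquad\pi_i=\frac{1-x}{\max(1-x,\ a-x+x/\psi_i)} .$$

If $(1-a)\psi_i\ge x$, then $\pi_i=1$, $r_i(1-a\pi_i)\ge x$ and $\varepsilon_i=\phi(\psi_i)\ge0$.

Otherwise $\pi_i<1$ and $r_i(1-a\pi_i)=x$, that is, $r_i=x+aw_i$. Using $e^\beta=e^{x-1}/x$ and $\chi(x)\le0$,

$$e^{1-x}\big(w_i+(r_i-w_i)e^\beta\big)=1+w_i\,\frac{xe^{1-x}-(1-a)}{x}\le1+aw_i<e^{aw_i}=e^{1-x}e^{r_i-1}.$$

So $\varepsilon_i>0$ by (9).

From $\mathbf{C}\succeq(1-a)\mathbf{I}$ we get $\mathbf{C}^\pi\succeq\mathbf{I}-a\mathbf{\Pi}$, and hence $\mathbf{M}\succeq x\mathbf{I}$. Every $\phi_-(m_j)$ is therefore at most $\beta$, and (7) gives

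$$\mathcal{E}_{\mathbf{C}}(\mathbf{\Sigma})\ge P(\kappa)-\beta(K-\kappa)+\sum_i\varepsilon_i .$$

The number $\kappa$ is continuous in $x$ and vanishes for small $x$. If $\kappa\le K$ at $x=t$, take $x=t$, so that $\beta=\tau$. Otherwise take $x<t$ with $\kappa=K$. In both cases $0\le\kappa\le K$ and

$$\mathcal{E}_{\mathbf{C}}(\mathbf{\Sigma})\ge P(\kappa)-\tau(K-\kappa)+\sum_i\varepsilon_i\ge L_K(\mathbf{C})+\sum_i\varepsilon_i .$$

This proves (11) unless all $\varepsilon_i$ vanish. In that case all $\pi_i$ and all $\psi_i$ equal $1$, so $\mathbf{M}=\mathbf{C}$. Then (7) and (10) give $\mathcal{E}_{\mathbf{C}}(\mathbf{\Sigma})\ge P_0-K\phi(1-a)>P_0-K\tau\ge L_K(\mathbf{C})$. Hence (11) holds, and (3) follows by continuity.

*Zero diagonal entries.* Let $T=\{i:\psi_i=0\}$ have size $j\ge1$ and complement $S$. Denote the corresponding row blocks of $\mathbf{V}$ by $\mathbf{V}_T$ and $\mathbf{V}_S$. Since $\mathbf{V}_T\mathbf{V}_T^\top=\mathbf{\Sigma}_T\succ0$, we have $j\le K$. Under $q$, the covariance of $\boldsymbol{\theta}_S$ given $\boldsymbol{\theta}_T$ is

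$$\mathbf{\Sigma}_{S|T}=\mathbf{\Psi}_S+\mathbf{V}_S\big(\mathbf{I}-\mathbf{V}_T^\top(\mathbf{V}_T\mathbf{V}_T^\top)^{-1}\mathbf{V}_T\big)\mathbf{V}_S^\top .$$

This is a positive diagonal matrix plus a positive semidefinite matrix of rank at most $K-j$. Under $p$, the conditional precision is $\mathbf{C}_S\succeq(1-a)\mathbf{I}$. The chain rule for KL divergence gives

$$\mathcal{E}_{\mathbf{C}}(\mathbf{\Sigma})\ge\mathcal{E}_{\mathbf{C}_S}(\mathbf{\Sigma}_{S|T}),$$

with equality exactly when $q$ and $p$ have the same marginal on $T$ and the same conditional mean on $S$.

If $j<K$, apply (11) to $\mathbf{C}_S$. Since $P_i(\mathbf{C}_S)\ge P_{i+j}(\mathbf{C})$, we get $\mathcal{E}_{\mathbf{C}}(\mathbf{\Sigma})>L_{K-j}(\mathbf{C}_S)\ge L_K(\mathbf{C})$.

If $j=K$, then $\mathcal{E}_{\mathbf{C}}(\mathbf{\Sigma})\ge F(S)+\sum_{i\in S}\phi(\psi_i)\ge P_K$. The error equals $P_K$ exactly when $q=q_T$ and $F(S)=P_K$.

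Condition (4) says that $L_K(\mathbf{C})=P_K$. Under it, every member of $\mathcal{Q}_K$ other than an optimal pivot posterior has error strictly above $P_K$. $\square$

## A.3 Omitted proofs for Section 5

*Proof of Corollary 1.* Equal column norms give $\mathbf{C}=(1-a)\mathbf{I}+a\mathbf{A}$, where $0<a<1$ and $\mathbf{A}\succeq0$ has unit diagonal and rank at most $N<D$. In particular $c_1=1-a$.

Let $1\le j\le K$, and let $S$ attain $P_{j-1}$. Then $|S|=D-j+1\ge3N$, so at least two thirds of the eigenvalues of $\mathbf{C}_S$ equal $1-a$. The empirical eigenvalue distribution has mean $1$. It is therefore $\frac23\delta_{1-a}$ plus $\frac13$ times a distribution with mean $1+2a$. By Jensen's inequality and (10),

$$\frac{\mathrm{tr}\,\mathbf{C}_S^{-1}}{|S|}\ge\frac{2}{3(1-a)}+\frac1{3(1+2a)}=\frac{1+a}{(1-a)(1+2a)}\ge e^{\tau(a)} .$$

By (6), removing a suitable element of $S$ lowers $F$ by at least $\tau(a)$. So $P_{j-1}-P_j\ge\tau(a)$, and summing gives (4). $\square$

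*Proof of Corollary 2.* The cases $\rho=0$, $K=0$ and $K=D-1$ are immediate. Otherwise the stated matrix is an instance of Corollary 1 with $N=1$, so it has $E_K=P_K=f_{D-K}(\rho)$.

For the upper bound we prove the following for any $\mathbf{C}$: if $|S|=s\ge2$ and $F(S)=f_s(\rho')$, then $F(S\setminus\{i\})\le f_{s-1}(\rho')$ for some $i\in S$. Applying this $K$ times, with the monotonicity of each $f_s$, gives $E_K\le P_K\le f_{D-K}(\rho)$. The step is a case of the equal variable principle [4], and we include a proof.

We may assume $\rho'>0$. Put $l=1-\rho'$ and $u=1+(s-1)\rho'$. The eigenvalues of $\mathbf{C}_S$ have the same sum and product as $(l,\dots,l,u)$. If $x\ge1$ is the largest one, then $\det\mathbf{C}_S\le x\big(\frac{s-x}{s-1}\big)^{s-1}$ by the AM–GM inequality. The right side decreases strictly on $[1,s)$ and equals $\det\mathbf{C}_S$ at $u$. So all eigenvalues lie in $(0,u]$.

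Choose coefficients so that $k(x)=1/x-\alpha_0-\alpha_1x-\alpha_2\log x$ satisfies $k(l)=k'(l)=k(u)=0$. This linear system is nonsingular by the strict concavity of $\log$. The polynomial $x^2k'(x)$ has degree at most two and equals $-1$ at zero. It vanishes at $l$ and, by Rolle's theorem, at a point of $(l,u)$. Hence $k$ decreases, increases and then decreases, and $k\ge0$ on $(0,u]$. Summing over the eigenvalues gives

$$\frac{\mathrm{tr}\,\mathbf{C}_S^{-1}}s\ge\frac1s\Big(\frac{s-1}l+\frac1u\Big)=e^{f_s(\rho')-f_{s-1}(\rho')}.$$

Equation (6) completes the step. $\square$

*Proof of Proposition 1.* Fix $0<a<1$, put $A=-\log(1-a)$, and choose $b\in(0,1)$ with $\phi(1-b)=\omega A$. Let $\mathbf{x}\in\mathbb{R}^n$ have $x_1^2=a$ and $x_i^2=n^{-1/2}$ for $i>1$. With $\mathbf{H}_b$ as in (5), take

$$\mathbf{C}=\big(\mathrm{diag}[1-x_i^2]+\mathbf{x}\mathbf{x}^\top\big)\oplus\mathbf{H}_b ,$$

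and let $n\to\infty$.

Since $\|\mathbf{x}\|\to\infty$, the Sherman–Morrison formula gives $(\mathbf{C}^{-1})_{11}\to1/(1-a)$. All other diagonal entries of $\mathbf{C}^{-1}$ tend to $1$ uniformly. Hadamard's inequality and $g_K\ge g_1$ give $g_K\to A$.

The smallest eigenvalue of the first block is at least $1-a$ for large $n$, and the others are at least $1-n^{-1/2}$. Hence $\omega A\le h_K\le\omega A+\phi(1-a)+o(1)$.

One pivot in the first block and one eigendirection in the second give $G_K\ge A+\omega A-o(1)$. Finally, $\phi(1-a)=A-a=o(A)$ as $a\to0$. A diagonal sequence, together with Theorem 1, proves the claim. $\square$

*Proof of Proposition 2.* By Lemma 3, we can choose $x\in(t,1)$ so close to $t$ that $b:=-\log(1-a+ax)\ge\tau'$. Since $\chi(x)>0$, we have $\eta:=b-\phi(x)>0$.

Let $\mathbf{X}$ have $n=zN$ independent columns, uniform on the unit sphere of $\mathbb{R}^N$. The integer $z\ge2$ is fixed below, and then $N\to\infty$. Put $\mathbf{C}^\circ=(1-a)\mathbf{I}+a\mathbf{X}^\top\mathbf{X}$ and $K=n-N$. Quantities computed from $\mathbf{C}^\circ$ carry a circle.

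*All pivot sets are poor.* By Gram–Schmidt, the Gram determinant of $k\le N$ columns has mean

$$\prod_{i=0}^{k-1}\Big(1-\frac iN\Big)=\frac{N!}{(N-k)!\,N^k}\le e\sqrt N\,e^{N\phi(x)}x^k .$$

Here we used $(xN)^{N-k}/(N-k)!\le e^{xN}$ and $N!\le e\sqrt N(N/e)^N$. For $k>N$ the determinant vanishes. Expanding in principal minors gives $\mathbb{E}\det\mathbf{C}^\circ_S\le e\sqrt N\,e^{N\phi(x)-b|S|}$. By Jensen's inequality,

$$\mathbb{E}F^\circ(S)\ge b(|S|-N)+\eta N-\log(e\sqrt N).$$

The gradient of $F^\circ(S)$ in the columns $\mathbf{X}_S$ is $-2a\mathbf{X}_S(\mathbf{C}_S^\circ)^{-1}$. It has rank at most $N$, and its singular values have the form $2a\sigma/(1-a+a\sigma^2)\le\sqrt{a/(1-a)}$. So $F^\circ(S)$ is $L$-Lipschitz in the Frobenius norm, with $L^2=Na/(1-a)$.

For $N\ge3$, an $L$-Lipschitz function $f$ of independent uniform unit vectors in $\mathbb{R}^N$ satisfies

$$\Pr(f\le\mathbb{E}f-u)\le e^{-(N-2)u^2/(2L^2)}.$$

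This follows from the log-Sobolev inequality on the sphere and tensorization [9, Chapter 5]. Take $u=\eta N/4$. The failure probability is $e^{-\Omega(N^2)}$ for each of the $2^{zN}$ sets. With probability tending to one, $F^\circ(S)\ge\tau'(|S|-N)+\eta N/2$ for all $|S|\ge N$. That is,

$$L^\circ:=\min_{0\le j\le K}\{P_j^\circ-(K-j)\tau'\}\ge\eta N/2 .$$

*An isotropic solution is good.* The $K$ smallest eigenvalues of $\mathbf{C}^\circ$ equal $1-a$. Put $m=1-a+az$. Consider the covariance with variance $1/(1-a)$ along the corresponding eigenvectors and $1/m$ on their orthogonal complement. It lies in $\mathcal{Q}_K$. Its error is $\sum_{i\le N}\phi\big((1-a+a\gamma_i)/m\big)$, where the $\gamma_i$ are the eigenvalues of $\mathbf{X}\mathbf{X}^\top$.

For $y\ge y_0$ with $0<y_0\le1$ we have $\phi(y)\le(y-1)^2(\frac12+\log\frac1{y_0})$. This follows from the power series for $y\le1$, and from $\phi''\le1$ for $y\ge1$. Also,

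$$\mathbb{E}\sum_i(\gamma_i-z)^2=n+\frac{n(n-1)}N-z^2N\le zN .$$

The expected error is thus at most $Na^2zm^{-2}\big(\frac12+\log\frac m{1-a}\big)$. Fix $z$ so large that this is below $\eta N/8$. By Markov's inequality, $E_K^\circ\le\eta N/4$ with probability at least $1/2$. For large $N$ we can therefore fix a realization with $E_K^\circ<L^\circ$.

*Padding.* By (10) and continuity, there is $\rho\in(0,a)$ with

$$f_3(\rho)-f_2(\rho)=\log\frac{1+\rho}{(1-\rho)(1+2\rho)}=\tau' .$$

Let $\mathbf{C}$ be the direct sum of $\mathbf{C}^\circ$ and $K$ copies of the $3\times3$ matrix $(1-\rho)\mathbf{I}+\rho\mathbf{1}\mathbf{1}^\top$. Its smallest eigenvalue is $1-a$. The first pivot in a small block gains exactly $\tau'$, and later ones gain at most $\tau'$ by supermodularity. Hence

$$P_j\ge L^\circ+Kf_3(\rho)+(K-j)\tau'\qquad(0\le j\le K).$$

Equality holds at $j=K$: take the pivots that attain $L^\circ$ and place the remaining ones in distinct small blocks. So $P_j-P_K\ge(K-j)\tau'$ for all $j<K$. Using mean-field on the small blocks gives $E_K\le E_K^\circ+Kf_3(\rho)<P_K$. $\square$
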